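# The Price of the Kernel Trick and of Low-order Margins in Normal Copula Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a normal copula with $q$ binary labels is a $q$-dimensional integral. Liu's copula multi-label learning avoids it by smoothing the labels with a uniform kernel and fitting a continuous copula, and it states a mean squared error (MSE) bound of order $1/n$. This paper determines how much any correction of that fit can achieve when the labels really follow a normal copula. Suppose that there are $p$ features with $q\le p\le n^{1/4}$, that the feature margins are known, and that label prevalences and latent label correlations stay away from their extremes. Then the minimax rates for learners that use the fitted model are exactly $n^{-1/4}$ for the MSE and $qn^{-1/4}$ for the conditional law of the labels in total variation. The lower bounds also hold with estimated margins. For $p=q$, accuracy $\varepsilon$ therefore takes $\Theta(q^4/\varepsilon^4)$ samples, whereas $\tilde O(q^2/\varepsilon^2)$ raw samples suffice. We then show that composite likelihood, the usual alternative, does not remove the fourth power. With no features and as $n\to\infty$, every learner that uses the exact $k$-way label tables, $k=q^{o(1)}$, has worst-case error at least $q^{2-o(1)}/\sqrt n$ on a regular model where the raw sample gives $3q/\sqrt n$. Two-way tables always attain $3q^2/\sqrt n$.

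## 1 Introduction

In multi-label learning, one instance carries several binary labels, and these depend both on the features and on one another. A normal copula describes all of this dependence with one correlation matrix. Its drawback is computational, since the probability of a single label vector is a Gaussian orthant probability.

Liu [1] avoids this integral with a *kernel trick*. Each label is spread over a unit interval, the margins are estimated nonparametrically, and a continuous copula is fitted by pseudo-likelihood. Theorem 7 of [1] states an MSE bound of order $1/n$ for the resulting label probabilities. It assumes that the *smoothed* data follow the parametric copula. For the normal family this forces every label to be independent of everything else (Proposition 1). The case of interest is the one where the *original* data have a normal copula. There the fit is known to be biased [3], but a known bias can be inverted. So the question is how well the best possible correction performs. Our answer starts from the following observation.

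**An Observation on Second Moments.** Blur a threshold label with latent noise of size $\sigma$. A fraction of order $\sigma$ of its values change, but its correlation with the feature moves by only order $\sigma^2$. A fitted correlation has error of order $n^{-1/2}$, so noise below $n^{-1/4}$ should be invisible in the fit. Across $q$ labels these invisible errors add up.

**Contributions.** First, we turn this observation into a lower bound for every function of the fitted model, even for a learner that also sees all training features and the exact label counts. Second, we construct a correction that attains the bound up to constants. It needs known feature margins, non-extreme label prevalences and correlations, and $q\le p\le n^{1/4}$. The best MSE after the kernel trick is then of order $n^{-1/4}$, against $O(p\log n/n)$ from the raw sample. Third, we drop the smoothing and give the learner all exact $k$-way label tables. For labels without features and $n\to\infty$, the minimax total variation error is $q^2/\sqrt n$ up to a factor polynomial in $k\log q$. The lower bound holds near a nonsingular model with balanced labels, where the raw sample gives $O(q/\sqrt n)$.

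Earlier work is reviewed next. §2 fixes notation, §3 defines the model and the learners, §4 states the results, and §5 concludes. Proofs are in the Supplementary Material.

**Related Work.** The kernel trick is the continuous extension of Denuit and Lambert [2]. The work closest to our first result is that of Nikoloulopoulos [3], who showed that likelihoods built on this extension give biased latent correlations. That finding concerns particular estimators and leaves open whether they can be repaired. Fan et al. [4] estimate the latent correlations of mixed data entrywise, by inverting pairwise moments and projecting onto the positive semidefinite cone. Our correction borrows both steps. The weak sensitivity of degree-one moments near a halfspace is familiar from halfspace testing [5].

Fitting from low-order margins has a long history [6], and composite likelihoods are often reported to be highly efficient in practice [7, 8]. Cox and Reid [9] showed in an exchangeable model that the efficiency of pairwise likelihood can fall with the dimension, and Xu et al. [10] give further examples of efficiency loss. These results evaluate specific estimating equations. We know of no earlier determination of the worst-case order in $q$ over all functions of the tables. Our upper bound for tables is a total variation form of the normal comparison argument [11, 12]. Our lower bounds use splitting with integration by parts, as in [13], and random hyperplane tessellations, as in [14].

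## 2 Preliminaries

We write $\phi,\Phi$ for the standard normal density and distribution function, and $\phi_2(\cdot,\cdot;r)$ for the standard bivariate normal density with correlation $r$. The indicator is $I(\cdot)$, the Euclidean norm is $\|\cdot\|$, and total variation distance is $d_{TV}$. Logarithms are natural. Positive constants $c,C$ may change between lines. They are absolute, except that in Theorems 3 and 4 and Corollary 1 they may depend on the constant $\delta$ of Assumption A.

**Definition 1** (Losses). *Let $P(\cdot|x)$ be the conditional law of $z\in\{0,1\}^q$ given $x\in\mathbb R^p$, and let $\Xi_j(x)=P(z_j=1|x)$. For estimates $\widehat\Xi_j(x)\in[0,1]$ and $\widehat P(\cdot|x)$, put*

$$\mathrm{MSE}_j=E\big(\widehat\Xi_j(x)-\Xi_j(x)\big)^2,\qquad \mathrm{TV}=E\,d_{TV}\big(\widehat P(\cdot|x),P(\cdot|x)\big).$$

*The expectations are over the training sample and an independent $x$. We also write $\mathrm{dist}(P,P')=E_x\,d_{TV}(P(\cdot|x),P'(\cdot|x))$.*

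Since $\mathrm{MSE}_j$ averages the pointwise MSE of [1] over $x$, a lower bound for it also applies to any pointwise guarantee that is uniform in $x$.

**Theorem 1** (Plackett's identity [11]). *Let $\zeta\sim N(0,R)$ for a nonsingular correlation matrix $R$, and let $z_j=I(\zeta_j>\tau_j)$. For $j<l$ and $a\in\{0,1\}^q$,*

$$\frac{\partial P(z=a)}{\partial R_{jl}}=(-1)^{a_j+a_l}\phi_2(\tau_j,\tau_l;R_{jl})\,P\big(z_i=a_i\ \forall i\ne j,l\ \big|\ \zeta_j=\tau_j,\zeta_l=\tau_l\big).$$

We denote this signed measure by $\partial_{jl}P$.

## 3 Learning from a Fitted Copula

### 3.1 The Kernel Trick

Following §3.1 of [1], let $y_j=z_j+U_j$, with the $U_j$ uniform on $[-1/2,1/2]$ and independent of everything else. Then $E(y_j|x)=\Xi_j(x)$.

**Proposition 1.** *If $(x,y)$ has continuous margins and a normal copula, then each $z_j$ is independent of the features and the other labels.*

### 3.2 The Normal Copula Model

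We therefore place the copula on $(x,z)$, as in [4]. Let $(\xi,\zeta)\in\mathbb R^p\times\mathbb R^q$ be centered normal with unit variances and with $\mathrm{Cov}(\xi)$ nonsingular. For continuous distribution functions $F_a$ and thresholds $\tau_j$, set

$$x_a=F_a^{-1}(\Phi(\xi_a)),\qquad z_j=I(\zeta_j>\tau_j).$$

Write $\mu_j=P(z_j=1)$ and $R=\mathrm{Cov}(\zeta)$.

**Assumption A.** *For a fixed $\delta\in(0,1/5]$, we have $\mu_j\in[\delta,1-\delta]$ and $|R_{jl}|\le1-\delta$ for all $j\ne l$.*

Let $\mathcal M$ be the class of these models. The dependence between labels and features is unrestricted.

### 3.3 Estimators

Given $n$ i.i.d. samples, let $\widehat\mu_j$ be the frequency of label $j$. Let $\widehat{\mathfrak F}_j$ be the piecewise linear distribution function of $y_j$ with $\widehat\mu_j$ in place of $\mu_j$, and let $\widehat F_a$ estimate $F_a$.

**Assumption B.** *Each $\widehat F_a$ is nondecreasing, lies in $(0,1)$ at the sample points, and depends on the data only through the unordered values of feature $a$.*

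This covers the kernel estimator of [1] with any bandwidth, the rescaled empirical distribution function, and the true $F_a$. Define the columns of normal scores

$$T_a=\big(\Phi^{-1}(\widehat F_a(x_a^{(i)}))\big)_{i\le n},\qquad W_j=\big(\Phi^{-1}(\widehat{\mathfrak F}_j(y_j^{(i)}))\big)_{i\le n},$$

and let $G$ be the Gram matrix of these $p+q$ columns. The log pseudo-likelihood of a normal copula with correlation matrix $Z$ is $-\frac n2\log\det Z-\frac12\mathrm{tr}((Z^{-1}-I)G)$. Hence the fitted copula and all fitted margins are functions of

$$\mathcal S=\big(x^{(1)},\dots,x^{(n)};\ \widehat\mu_1,\dots,\widehat\mu_q;\ G\big).$$

**Definition 2.** *A* fit-based learner *is any measurable, possibly randomized, function of $\mathcal S$. When there are no features, a* $k$-way learner *is any such function of the contingency tables of all sets of $k$ labels.*

Fit-based learners include the conditional mean of the fitted model, along with every debiasing, shrinkage or parametric bootstrap of the fit. The class excludes procedures that return to the individual training labels. In particular, §4.1 of [1] approximates the fitted conditional mean by averaging over the training values of $y_j$. Our definition covers the exact integral against $\widehat{\mathfrak F}_j$, or an average over fresh draws from it.

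The $k$-way learners include tetrachoric estimators, weighted least squares on the tables, and marginal composite likelihoods of order $k$.

The upper bounds of §4.2 use one more assumption, which isolates the cost of the kernel trick from that of estimating margins. No lower bound needs it.

**Assumption C.** *The feature margins are known, and $\widehat F_a=F_a$.*

## 4 Main Results

### 4.1 Lower Bounds for the Fitted Model

The entries of $G$ are exact real numbers, so comparing their means is not enough. We must compare their joint laws. The first lemma does this for several linear statistics and one quadratic statistic.

**Lemma 1.** *Let $e\in\mathbb R^N$, $N\ge36$, have i.i.d. coordinates with density $f(v)=\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. Let $L$ be a linear map of rank at most $N/2$. Let $h\in\mathbb R$ and $t,b,b'\in\mathbb R^N$, with $\|b\|,\|b'\|\le2\sqrt N$. Then the total variation distance between the laws of*

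$$\big(Le,\ \|e\|^2+2b^\top e\big)\quad\text{and}\quad\big(Le+Lt,\ \|e\|^2+2b'^\top e+h\big)$$

*is at most $C\|t\|+C(|h|+\|b-b'\|)/\sqrt N$.*

The second lemma shows that the fit cannot reliably tell a noiseless label from a slightly noisy one.

**Lemma 2.** *There are absolute constants $c_0,\gamma\in(0,1/2]$ such that the following holds under Assumption B. Put*

$$\sigma=c_0\min\{n^{-1/4},(p+q)^{-1}\}.$$

*Draw $\tau_1$ once, with $\Phi(\tau_1)$ uniform on $[1/5,4/5]$. In each sample let $z_1=I(\sqrt{1-\sigma_1^2}\,x_1+\sigma_1\xi'>\tau_1)$, where $x_1,\xi'$ are independent standard normals. Let the other data columns be independent of these variables, with any fixed law. Then the laws of $\mathcal S$ under $\sigma_1=0$ and $\sigma_1=\sigma$ are at total variation distance at most $1-\gamma$.*

**Theorem 2.** *Under Assumption B, for all $n,p,q\ge1$, every fit-based learner satisfies*

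$$\sup_{\mathcal M}\mathrm{MSE}_j\ge c\min\Big\{n^{-1/4},\frac1{p+q}\Big\}\quad\text{for each }j,$$

$$\sup_{\mathcal M}\mathrm{TV}\ge c\min\{p,q\}\,\min\Big\{n^{-1/4},\frac1{p+q}\Big\}.$$

*Both bounds hold even if the features are known to be independent standard normals and the full latent correlation matrix is nonsingular.*

### 4.2 Matching Upper Bounds

**Theorem 3.** *Under Assumptions A and C, if $1\le p\le n^{1/4}$, there are fit-based learners with*

$$\sup_{\mathcal M}\mathrm{MSE}_j\le Cn^{-1/4},\qquad\sup_{\mathcal M}\mathrm{TV}\le Cqn^{-1/4}.$$

The learner inverts the moments, solves one semidefinite program, and adds latent noise of size $n^{-1/4}$. For comparison, a standard covering argument gives much faster rates from the raw sample.

**Theorem 4.** *Under Assumptions A and C, for $n\ge2$ and $p,q\ge1$, there are learners using the raw sample with*

$$\sup_{\mathcal M}\mathrm{MSE}_j\le C\frac{p\log n}n,\qquad\sup_{\mathcal M}\mathrm{TV}\le C\sqrt{\frac{q(p+q)\log n}n}.$$

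Theorems 2, 3 and 4 combine as follows.

**Corollary 1.** *Under Assumptions A and C, if $q\le p\le n^{1/4}$, the minimax risks of fit-based learners are $\Theta(n^{-1/4})$ for $\mathrm{MSE}_j$ and $\Theta(qn^{-1/4})$ for $\mathrm{TV}$. If $p=q$ and $\varepsilon\le c$, the sample complexity of fit-based learners for $\mathrm{TV}\le\varepsilon$ is $\Theta(q^4/\varepsilon^4)$, while $O(q^2\varepsilon^{-2}\log(q/\varepsilon))$ raw samples suffice.*

**Remark.** No correction of the fit can extend the $1/n$ bound of [1] uniformly over $\mathcal M$, even with one feature and one label. The hard instances have labels that are well predicted by the features. The bounds concern label probabilities and make no claim about Hamming loss.

### 4.3 Bounds for Low-order Margins

A natural response is to give up smoothing and fit the copula to exact low-order tables. We study this without features, so that only the dependence among the labels matters.

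**Theorem 5.** *There is a $2$-way learner with $\mathrm{TV}\le3q^2/\sqrt n$ for all $n$, all thresholds and all correlation matrices.*

This bound adds up the errors of all pairs, and one might expect cancellation to reduce $q^2$ to $q$. The next lemma gives a model in which the errors do not cancel, and in which larger tables help very little.

**Lemma 3.** *Let $k,q\ge2$ and $q\ge C_1(k\log q)^3$, for a large absolute constant $C_1$. There are a nonsingular correlation matrix $R^0$, with off-diagonal entries in $[-1/2,1/2]$, and an integer $q_0\ge\max\{2,\,cq/(k^{3/2}\log^{5/2}q)\}$, such that the following hold at $R=R^0$, $\tau=0$.*

*(i) For all real $a_{jl}$,*

$$\Big\|\sum_{j<l\le q_0}a_{jl}\,\partial_{jl}P\Big\|_1\ge\frac1\pi\sum_{j<l\le q_0}|a_{jl}|.$$

*(ii) For every polynomial $f(z)$ of degree at most $k$ and all $j<l$,*

$$|\partial Ef/\partial R_{jl}|\le C(k\log q)^2\sqrt{\mathrm{Var}f}.$$

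**Theorem 6.** *For $k,q$ as in Lemma 3, the parameter $(\tau,R)=(0,R^0)$ has a compact neighborhood $\Theta$ such that*

$$\liminf_{n\to\infty}\ \sqrt n\ \inf_{k\text{-way learners}}\ \sup_\Theta\mathrm{TV}\ \ge\ \frac{c\,q^2}{k^5\log^7q},$$

*while a learner using the raw sample has $\sup_\Theta\mathrm{TV}\le3q/\sqrt n$ for every $n$.*

**Remark.** For $k=q^{o(1)}$, every $k$-way learner asymptotically needs $q^{2-o(1)}$ times as many samples on $\Theta$ as the raw-sample learner. The information is missing from the tables themselves, so no choice of weights can recover it. By Theorem 5, the exponent $2$ in Theorem 6 is optimal.

## 5 Conclusion

We have priced two ways of avoiding the likelihood of a normal copula. After the kernel trick, the optimal rates are $n^{-1/4}$ for one label and $qn^{-1/4}$ for all labels, under the conditions of Corollary 1. With exact tables of order $q^{o(1)}$ and no features, the optimal asymptotic rate is $q^{2-o(1)}/\sqrt n$. In both cases the sample size grows essentially as $q^4$, where the raw data need about $q^2$. We have not treated the Student's t copula of [1], and we make no claim that our raw-sample learners run in polynomial time.

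---

# Supplementary Material

## S1 Standard Facts

**(F1)** [15] If $S$ is the second moment matrix of $n$ independent $N(0,I_p)$ vectors and $p\le cn$, then $P(\|S-I\|_{op}>1/2)\le2e^{-cn}$.

**(F2)** [16] Let $v_1,\dots,v_q$ be independent uniform unit vectors in $\mathbb R^d$, with $d\ge Ck\log q$. With probability at least $3/4$, the Gram matrix of every $k+2$ of them has its spectrum in $[1/2,3/2]$.

**(F3)** [17] For a class of sets of VC dimension at most $D$, a sample of size $N\ge2$ meets every member of probability at least $CD\log N/N$, with probability at least $3/4$.

**(F4)** (Assouad's lemma [18].) Let targets indexed by $\omega\in\{0,1\}^N$ be separated, in some metric, by at least $a$ times their Hamming distance. If neighboring $\omega$ give observation laws within total variation $1/2$, then the minimax risk in that metric is at least $aN/8$.

**Lemma 4.** *Let $(U,V)$ be jointly normal with $EU=0$ and $\mathrm{Var}\,U\ge1/2$, and let $|\tau|\le K$. Then $I(U>\tau)\ne I(U+V>\tau)$ with probability at most $C(1+K)(EV^2)^{1/2}$.*

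*Proof.* Write $V=aU+V_0$ with $V_0$ independent of $U$, so that $a^2/2+EV_0^2\le EV^2$. The claim is trivial if $|a|>1/2$. Otherwise a disagreement forces $|U-\tau|\le|V|$, and hence $|U-\tau|\le2(|a|K+|V_0|)$. The density of $U$ is at most $1$. □

## S2 Proof of Proposition 1

Let $w_j$ be the population normal score of $y_j$, and let $v$ be the normal score of any other coordinate. By joint normality, $E(v|w_j)=\mathrm{Cov}(v,w_j)\,w_j$. Since $U_j$ is independent of everything else, this also equals $E(v|z_j)$, which takes at most two values. So every such covariance is zero, and $w_j$ is independent of the remaining coordinates. □

## S3 Proof of Lemma 1

For $s\in[0,1]$ let $b_s=b+s(b'-b)$ and

$$Y_s(e)=\big(Le+sLt,\ \|e\|^2+2b_s^\top e+sh\big).$$

Let $\Pi$ be the orthogonal projection onto $\ker L\cap\{b,b',t\}^\perp$. Its rank satisfies $\nu\ge N/2-3\ge\max\{N/4,15\}$. Define

$$\lambda(e)=h+2(b'-b)^\top e-2(e+b_s)^\top t,\qquad V(e)=t+\frac{\lambda(e)}{2\|\Pi e\|^2}\,\Pi e.$$

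Substitution shows that the derivative of $Y_s$ in the direction $V$ equals $\partial_sY_s$. Since $\Pi\nabla\lambda=0$, we have $\mathrm{div}V=\lambda(\nu-2)/(2\|\Pi e\|^2)$.

Let $\ell_i=f'(e_i)/f(e_i)$. The singularity of $V$ has order one and lies on a subspace of codimension $\nu$, and $f$ is $C^1$ with compact support. So we may integrate by parts. For smooth $\psi$ with $|\psi|\le1$,

$$\Big|\frac d{ds}E\psi(Y_s)\Big|\le E|\mathrm{div}V+\ell^\top V|\le E|\ell^\top t|+E\frac{|\lambda|\,|\ell^\top\Pi e+\nu-2|}{2\|\Pi e\|^2}.\tag{1}$$

We have $Ee_i=E\ell_i=0$, $E\ell_ie_i=-1$ and $E\ell_i^2=10$. Thus $E|\ell^\top t|\le C\|t\|$, and $\ell^\top\Pi e$ has mean $-\nu$ and variance at most $C\|\Pi\|_F^2\le CN$. Since the $e_i$ are bounded,

$$(E\lambda^4)^{1/4}\le C\big(|h|+\|b-b'\|+\sqrt N\|t\|\big).$$

Finally, $f\le C\phi$ and $N\le4\nu$ give, for all $u>0$,

$$P(\|\Pi e\|\le u\sqrt\nu)\le C^NP(\chi^2_\nu\le u^2\nu)\le C^N(2u)^\nu\le(C'u)^\nu.$$

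Therefore $(E\|\Pi e\|^{-8})^{1/4}\le C/N$. Apply Hölder's inequality with exponents $4,2,4$ to the last term of Eq.(1), and integrate over $s$. □

## S4 Proof of Lemma 2

We choose a large absolute constant $C_0$ first and a small $c_0$ afterwards. If $n\le C_0(p+q)$, couple the two experiments with the same features and threshold. By Lemma 4 the samples differ with probability at most $Cn\sigma\le CC_0c_0\le1/2$. So assume $n>C_0(p+q)$.

Let $\xi\in\mathbb R^n$ be the first feature column. Put $\rho=\sqrt{1-\sigma^2}$ and $u=\rho\xi+\sigma\xi'$. Let $T$ be $T_1$ centered and scaled to unit length. If $T_1$ is constant, use $\xi$ in its place. By Assumption B, $T$ is exchangeable and is ordered in the same way as $\xi$.

Let the columns of $A$ be the all-ones vector and all score columns except $T_1$ and $W_1$. Given the features and the other smoothed labels, $\mathcal S$ is determined by the count of label $1$ and by $(LW_1,\|W_1\|^2)$, where $Lw=(A^\top w,T^\top w)$. The rank of $L$ is at most $p+q$.

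**Step 1: equal label counts.** Let $m$ be an independent uniform integer in $[n/4,3n/4]$. There are at least $n/3$ such integers. Let $z,z'\in\{0,1\}^n$ mark the $m$ largest entries of $\xi$ and of $u$. These are the label columns of the two experiments when the count is $m$. Let $D=\{i:z_i\ne z_i'\}$.

Let $r,r'$ be the vectors of increasing ranks of $\xi$ and $u$, and let $\kappa(v)=\mathrm{sign}(v)\Phi(-\rho|v|/(\sqrt2\sigma))$. Then

$$E(r_i-r_i'\mid\xi)=\sum_{l\ne i}\kappa(\xi_i-\xi_l),\qquad E(|r_i-r_i'|\mid\xi)\le N_i:=\sum_{l\ne i}|\kappa(\xi_i-\xi_l)|.$$

The function $\kappa$ is odd, with $\int|\kappa|\le C\sigma$ and $\int|v\kappa(v)|\,dv\le C\sigma^2$. Given $\xi_i$, both sums have variance at most $Cn\sigma$. The second has mean at most $Cn\sigma$. The first has mean at most $Cn\sigma^2$ in absolute value, because $\kappa$ is odd and $\phi$ is Lipschitz.

It follows that $E\max_iN_i\le Cn\sigma+(Cn^2\sigma)^{1/2}\le Cn\sqrt\sigma$. Since $P(i\in D\mid\xi,u)\le3|r_i-r_i'|/n$, we get

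$$E|D|\le Cn\sigma,\qquad E\sum_{i\in D}T_i^2\le C\sqrt\sigma.\tag{2}$$

For every count from $1$ to $n$, monotonicity of $T$ gives $T^\top(z-z')\ge0$. These $n$ quantities sum to $T^\top(r-r')$. Hence

$$E|T^\top(z-z')|\le\frac3nE\big\|E(r-r'\mid\xi)\big\|\le C\sqrt{n\sigma^4+\sigma}.\tag{3}$$

**Step 2: splitting the kernel noise.** Given the labels, the entries of $W_1$ are independent standard normals conditioned to lie above or below $\Phi^{-1}(1-m/n)\in(-1,1)$. With $\alpha=\phi(3)$, their densities dominate $\alpha f(\cdot-2)$ and $\alpha f(\cdot+2)$ respectively.

Put each index into a set $J$ independently with probability $\alpha$. For $i\in J$, let $b_i^\pm=\pm2$ and draw $e_i$ from $f$. For $i\notin J$, let $e_i=0$ and draw $b_i^+,b_i^-$ from the two residual laws, whose fourth moments are bounded. Let $b_i=b_i^+$ if $z_i=1$ and $b_i=b_i^-$ otherwise, and define $b'$ from $z'$ in the same way. Then $b+e$ and $b'+e$ have the laws of $W_1$ given $z$ and given $z'$.

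Set $\Delta=b'-b$ and $h=\|b'\|^2-\|b\|^2$. Then

$$\Delta_i=(z_i'-z_i)(b_i^+-b_i^-),\qquad h=\sum_i(z_i'-z_i)\big((b_i^+)^2-(b_i^-)^2\big).$$

Given $(\xi,u,m)$, the pairs $(b_i^+,b_i^-)$ are i.i.d., and $\sum_i(z_i'-z_i)=0$. Separating conditional means from fluctuations, Eq.(2) and Eq.(3) give

$$E\Big[\|\Delta\|^2+\Big(\sum_i\Delta_i\Big)^2+h^2\Big]\le Cn\sigma,\qquad E|T^\top\Delta|\le C\big(\sqrt n\,\sigma^2+\sigma^{1/4}\big).\tag{4}$$

**Step 3: moving the discrepancy into $J$.** We find a short vector $t$ supported on $J$ with $Lt=L\Delta$. The event $\mathcal E=\{|J|\ge\alpha n/2\}$ fails with probability at most $C/n$.

Let $K=J\cup D$. Let the columns of $U$ be an orthonormal basis for the column space of $A_K$, where subscripts select rows. The records $(\Delta_i,I(i\in D),I(i\in J))$ are exchangeable and independent of $A$. Averaging over their permutations within $K$ gives

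$$\mathrm{avg}\,\|U_D\|_F^2\le\frac{(p+q)|D|}{|K|},\qquad\mathrm{avg}\,\|U^\top\Delta_K\|^2\le\frac{(\sum_i\Delta_i)^2+(p+q)\|\Delta\|^2}{|K|}.$$

Consequently,

$$E\big[I(\mathcal E)\big(\|U_D\|_F^2+\|U^\top\Delta_K\|^2\big)\big]\le C(p+q)\sigma\le Cc_0.\tag{5}$$

When $\|U_D\|_F^2\le1/2$, we have $U_J^\top U_J\succeq\frac12I$. The vector $t_1=U_J(U_J^\top U_J)^{-1}U^\top\Delta_K$, extended by zero outside $J$, then satisfies $A^\top t_1=A^\top\Delta$ and $\|t_1\|^2\le2\|U^\top\Delta_K\|^2$.

Let $Q$ be the orthogonal projection onto the vectors that are supported on $J$ and orthogonal to the columns of $A$. The vector $T$ is independent of $Q$, and $ETT^\top=(I-\mathbf 1\mathbf 1^\top/n)/(n-1)$. So

$$E\|QT\|^2\ge\frac{\alpha n-p-q}{n-1}\ge\frac\alpha2.$$

As $\|QT\|\le1$, we have $\|QT\|^2\ge\alpha/4$ with probability at least $\alpha/4$. In that case the vector

$$t=t_1+\frac{T^\top(\Delta-t_1)}{\|QT\|^2}\,QT$$

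satisfies $Lt=L\Delta$ and $\|t\|\le C(\|t_1\|+|T^\top\Delta|)$.

Condition on everything except $e$, and let $\mathcal V$ be the conditional total variation distance between the two summaries. On the events above, apply Lemma 1 on the coordinates $J$, with the vectors $b_J,b'_J$. It gives

$$\mathcal V\le C\|t\|+C(|h|+\|\Delta\|)/\sqrt n.$$

By Eq.(4), Eq.(5) and Markov's inequality, $P(\mathcal V\le1/2)\ge\alpha/8$ once $C_0$ is large and $c_0$ is small.

**Step 4: the weights of the counts.** Let $a_m$ be the probability, over $\tau_1$, that exactly $m$ entries of $\xi$ exceed $\tau_1$. Define $a_m'$ likewise from $u$.

Except with probability $C/n$, the two relevant order statistics of $\Phi(\xi_1),\dots,\Phi(\xi_n)$ lie in $[1/5,4/5]$. Then $a_m$ is at least their spacing. That spacing has the $\mathrm{Beta}(1,n)$ law, so it is below $v/n$ with probability at most $v$. The same is true for $a_m'$. Hence $\min(a_m,a_m')\ge\alpha/(64n)$ except with probability $\alpha/16$.

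For any test between the two experiments, the sum of the two error probabilities is therefore at least

$$\frac n3\,E\big[\min(a_m,a_m')(1-\mathcal V)\big]\ge\frac n3\cdot\frac\alpha{64n}\cdot\frac12\cdot\frac\alpha{16}=:\gamma.\qquad\square$$

## S5 Proof of Theorem 2

Take independent standard normal features. For $j\le\min(p,q)$, generate label $j$ from feature $j$ as in Lemma 2, with $\sigma_j=\omega_j\sigma$. The bits $\omega_j$ are uniform, and all bits, thresholds and noises are independent. Any remaining labels are independent fair coins. These models lie in $\mathcal M$. By Lemma 2, every guess of $\omega_j$ from $\mathcal S$ is wrong with probability at least $\gamma/2$.

If $\omega_j=0$, then $\Xi_j$ takes values in $\{0,1\}$. If $\omega_j=1$, then $\Xi_j(x)=\Phi((\rho x_j-\tau_j)/\sigma)$ lies in $[\Phi(-1),\Phi(1)]$ with probability at least $c\sigma$. So the two families of functions are at squared $L^2$ distance at least $c\sigma$, whatever the thresholds. Guess $\omega_1$ by the family nearer to $\widehat\Xi_1$. A wrong guess implies a squared error of at least $c\sigma/4$. This proves the first bound for $j=1$, and by relabeling for every $j$.

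Now take two of the models, with bits at Hamming distance $H$. After exchanging the models if necessary, at least $H/2$ labels are deterministic in the second and noisy in the first. Under the first model, each of these labels violates the rule of the second with probability at least $c\sigma$, independently. Since $\sigma H\le1$,

$$\mathrm{dist}\ge1-(1-c\sigma)^{H/2}\ge c'\sigma H.$$

Guess $\omega$ from a model in the family nearest to $\widehat P$. The triangle inequality gives an average risk of at least $c'\sigma\gamma\min(p,q)/4$.

Finally, the losses are bounded, and Lemma 4 shows that the risk of a fixed learner is continuous in the $\sigma_j$. So the supremum over models with all $\sigma_j>0$, which are nonsingular, obeys the same bounds. □

## S6 Proof of Theorem 3

Let $s=n^{-1/4}$. Write $\zeta=B\xi+\epsilon$, where $B$ has rows $\beta_j$ and $\epsilon\sim N(0,\Omega)$ is independent of $\xi$. Then $\Omega=R-\Gamma$ with $\Gamma=\mathrm{Cov}(B\xi)$. For any triple $(B,\Omega,\tau)$ with $\Omega\succeq0$, let $P_{B,\Omega,\tau}$ denote the resulting conditional law of the labels.

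**The learner.** Let $\widehat\tau_j=\Phi^{-1}(1-\widehat\mu_j)$, and let $\bar\tau_j$ be its truncation to the range allowed by Assumption A. Put

$$\tilde W_j=\frac{\widehat\mu_j(1-\widehat\mu_j)}{\phi(\widehat\tau_j)}\,W_j,$$

with $\tilde W_j=0$ if $\widehat\mu_j\in\{0,1\}$. The multiplier is bounded. Given the raw sample, the entries $\tilde W_{ji}$ are independent, with mean $z_j^{(i)}-\widehat\mu_j$ and bounded variance. From $\mathcal S$ compute

$$S=\frac1n\sum_i\xi^{(i)}\xi^{(i)\top},\quad\widehat c_j=\frac1n\sum_i\tilde W_{ji}\xi^{(i)},\quad\widehat\beta_j=\frac{S^{-1}\widehat c_j}{\phi(\bar\tau_j)},\quad\widehat\Gamma_{jl}=\widehat\beta_j^\top S\widehat\beta_l.$$

Set $\widehat R_{jj}=1$. For $j\ne l$, choose $\widehat R_{jl}=r\in[-1+\delta,1-\delta]$ to bring $\int_0^r\phi_2(\bar\tau_j,\bar\tau_l;v)\,dv$ closest to $\tilde W_j^\top\tilde W_l/n$. Let $\widehat\Omega$ be a positive semidefinite matrix closest to $\widehat R-\widehat\Gamma$ in the norm

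$$\|M\|_*=s^{-1}\sum_j|M_{jj}|+\sum_{j\ne l}|M_{jl}|.$$

The output is $\widehat P=P_{\widehat B,\,\widehat\Omega+s^2I,\,\bar\tau}$.

**Estimation errors.** The predictions are invariant under invertible linear maps of $\xi$, so assume $\mathrm{Cov}(\xi)=I$.

We have $\mathrm{Cov}(z_j,z_l)=\int_0^{R_{jl}}\phi_2(\tau_j,\tau_l;v)\,dv$. The integrand is smooth and bounded below on the compact range of Assumption A. Therefore

$$E|\bar\tau_j-\tau_j|+E|\widehat R_{jl}-R_{jl}|\le Cs^2.$$

Let $c_j=E(z_j\xi)=\phi(\tau_j)\beta_j$, $d_j=\widehat c_j-c_j$ and $H=S-I$. For fixed unit vectors $v,v'$, both $E(v^\top d_j)^2$ and $E(v^\top Hv')^2$ are at most $C/n$. Hence

$$E\|d_j\|^2+E\|H\|_F^2\le Cp^2/n\le Cs^2.$$

The event $\|H\|_F>1/2$ thus adds at most $Cs^2$ to the risk, and we restrict all further expectations to its complement. There $E\|\widehat\beta_j-\beta_j\|\le Cs$, and

$$\widehat c_j^\top S^{-1}\widehat c_l-c_j^\top c_l=c_j^\top d_l+c_l^\top d_j-c_j^\top Hc_l+O\big(\|d_j\|^2+\|d_l\|^2+\|H\|_F^2\big).$$

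The linear terms involve only fixed directions, so $E|\widehat\Gamma_{jl}-\Gamma_{jl}|\le Cs^2$. With $\Delta=\widehat\Omega-\Omega$, we conclude that

$$E\|\Delta\|_*\le2E\|\widehat R-\widehat\Gamma-\Omega\|_*\le C(qs+q^2s^2).\tag{6}$$

**From parameters to total variation.** We claim that

$$\mathrm{dist}(\widehat P,P)\le C\Big(qs+\|\Delta\|_*+\sum_j\big(\|\widehat\beta_j-\beta_j\|+|\bar\tau_j-\tau_j|\big)\Big).\tag{7}$$

This is trivial unless $\|\Delta\|_*\le\delta/4$, which we now assume. By Lemma 4, replacing $\Omega$ with $\Omega+s^2I$ costs at most $Cqs$. Lemma 4 also bounds the distance from $P_{B,\widehat\Omega+s^2I,\tau}$ to $\widehat P$ by a constant times the sum in Eq.(7).

It remains to compare the noise covariances $\Omega+s^2I$ and $\widehat\Omega+s^2I$. For $a\in\{0,1\}^q$, let $\Psi_a(v)=\prod_j\Phi((2a_j-1)(v_j-\tau_j)/s)$. Let $v_t=B\xi+\epsilon_t$ with $\epsilon_t\sim N(0,\Omega+t\Delta)$. Gaussian interpolation gives

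$$\frac d{dt}E\big(\Psi_a(v_t)\mid\xi\big)=\frac12\sum_{j,l}\Delta_{jl}\,E\big(\partial_j\partial_l\Psi_a(v_t)\mid\xi\big).$$

For $j\ne l$,

$$\sum_a|\partial_j^2\Psi_a|=\frac2{s^2}\Big|\phi'\Big(\frac{v_j-\tau_j}s\Big)\Big|,\qquad\sum_a|\partial_j\partial_l\Psi_a|=\frac4{s^2}\phi\Big(\frac{v_j-\tau_j}s\Big)\phi\Big(\frac{v_l-\tau_l}s\Big).$$

The first function has integral $C/s$ over $v_j$, and the second has integral $4$ over $(v_j,v_l)$. After averaging over $\xi$, the covariance of $v_t$ is $R+t\Delta$. Its principal submatrices of orders one and two have eigenvalues at least $\delta/2$, so the corresponding marginal densities are bounded. This step therefore costs at most $C\|\Delta\|_*$, which proves Eq.(7).

Eq.(6) and Eq.(7) give $\mathrm{TV}\le C\min\{1,qs+q^2s^2\}\le Cqs$. For the MSE, run the learner on label $j$ alone and use $(\widehat\Xi_j-\Xi_j)^2\le|\widehat\Xi_j-\Xi_j|$. □

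## S7 Proof of Theorem 4

We may assume $p\le cn$, and for the second bound also $q\le n$. Let $S$ be the second moment matrix of $\xi$ on the first half of the sample. By (F1), $\frac12\mathrm{Cov}(\xi)\preceq S\preceq\frac32\mathrm{Cov}(\xi)$ except with probability $2e^{-cn}$. Condition on such an $S$.

Write $\zeta=B\xi+\Lambda g$ with $g\sim N(0,I_q)$. The vectors $S^{1/2}\beta_j$, the rows of $\Lambda$ and the thresholds lie in balls of constant radius. Take nets of mesh $1/(qn^2)$ for all of them. This gives a family $\mathcal N$ of conditional laws with $\log|\mathcal N|\le Cq(p+q)\log n$. By Lemma 4, some $P^*\in\mathcal N$ has $\mathrm{dist}(P,P^*)\le C/n^2$. At an additive cost of $C/n$ in either risk, we may suppose that the remaining $n'\ge n/2$ samples come from $P^*$.

Let $\widehat P$ maximize their conditional likelihood over $\mathcal N$. Put $h^2(P')=1-E_x\sum_a\sqrt{P'(a|x)P^*(a|x)}$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $P'$ has likelihood at least that of $P^*$ with probability at most $e^{-n'h^2(P')}$. A union bound then gives $Eh^2(\widehat P)\le(1+\log|\mathcal N|)/n'$.

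Since $E_x\,d_{TV}^2(P'(\cdot|x),P^*(\cdot|x))\le2h^2(P')$, the bound on $\mathrm{TV}$ follows. The same argument for a single label gives the bound on $\mathrm{MSE}_j$. □

## S8 Proof of Theorem 5

Write $\mu_{jl}=E z_jz_l$. First compare two models with the same thresholds, along the segment from $R$ to $R'$. By Theorem 1,

$$\|\partial_{jl}P\|_1=4\phi_2(\tau_j,\tau_l;R_{jl})=4\,\partial\mu_{jl}/\partial R_{jl}.$$

Each $\mu_{jl}$ is monotone along the segment, so $d_{TV}\le2\sum_{j<l}|\mu_{jl}-\mu_{jl}'|$. Singular endpoints follow by continuity.

Changing $\tau_j$ alters label $j$ with probability $|\mu_j-\mu_j'|$. Hence any two models satisfy

$$d_{TV}(P,P')\le2q\sum_j|\mu_j-\mu_j'|+2\sum_{j<l}|\mu_{jl}-\mu_{jl}'|.$$

Choose the model whose moments are closest to the empirical ones in the norm on the right, allowing infinite thresholds so that the minimum is attained. Each empirical moment has mean absolute error at most $1/(2\sqrt n)$. So the risk is at most $2(2q^2+q^2)/(2\sqrt n)$. □

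## S9 Proof of Lemma 3

**Construction.** Let $d=\lceil Ck\log q\rceil$, and draw independent uniform unit vectors $v_1,\dots,v_q\in\mathbb R^d$. Call the indices above $q/2$ *rulers*.

For unit vectors $g,g'$, the set $\{v:(v^\top g)(v^\top g')<0\}$ has measure $\angle(g,g')/\pi$. These sets form a class of VC dimension $O(d)$. By (F2) and (F3), we can fix the $v_j$ with two properties:

- The Gram matrix of every $k+2$ of them has its spectrum in $[1/2,3/2]$.
- Two unit vectors with the same nonzero signs against all rulers are within distance $\vartheta=Cd\log q/q$.

Let $\sigma=q^{-2}$ and $\rho=\sqrt{1-\sigma^2}$. Put $\zeta_j=\rho v_j^\top g+\sigma e_j$, with $(g,e)\sim N(0,I_{d+q})$. The correlation matrix $R^0$ of $\zeta$ is nonsingular. Its principal submatrices of order at most $k+2$ also have spectrum in $[1/2,3/2]$, so $|R^0_{jl}|\le1/2$. Set $q_0=\lfloor1/(240\sqrt d\,\vartheta)\rfloor$. For large $C_1$, it has the stated size and $2\le q_0\le q/2$.

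**Proof of (i).** We show that when two labels sit on their thresholds, the rulers usually reveal which two they are.

For each pattern of ruler labels, fix a unit vector $\widehat g$ with those strict signs if one exists, and an arbitrary unit vector otherwise. For $j<l\le q_0$, let $E_{jl}$ be the event that $|v_j^\top\widehat g|$ and $|v_l^\top\widehat g|$ are both smaller than every other $|v_i^\top\widehat g|$ with $i\le q_0$. These events are disjoint and depend only on the ruler labels.

Condition on $\zeta_j=\zeta_l=0$. Then $(g,e)$ is standard normal on a subspace, and each other $\zeta_i$ has density at most $1$. Put $\eta=6q^{-3/2}$. Except with probability $2/36+4q\eta+24q_0\sqrt d\,\vartheta\le1/4$, all of the following hold:

- $\|g\|\le6\sqrt d$ and $\sigma\|e\|\le\eta$;
- $|\zeta_i|>\eta$ for every ruler $i$;
- $|\zeta_i|>2(6\sqrt d\,\vartheta+\eta)$ for every $i\le q_0$ other than $j$ and $l$.

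The rulers then report the signs of $v_i^\top g$, so $\widehat g$ is within $\vartheta$ of $g/\|g\|$. Thus $\big|\rho\|g\|v_i^\top\widehat g-\zeta_i\big|\le6\sqrt d\,\vartheta+\eta$ for every $i$, and $E_{jl}$ occurs.

By Theorem 1, the measure $|\partial_{jl}P|$ has mass $4\phi_2(0,0;R^0_{jl})\ge2/\pi$. We have just shown that at least three quarters of this mass lies in $E_{jl}$. By disjointness and the triangle inequality,

$$\Big\|\sum a_{jl}\partial_{jl}P\Big\|_1\ge\sum|a_{jl}|\Big(|\partial_{jl}P|(E_{jl})-|\partial_{jl}P|(E_{jl}^c)\Big)\ge\frac1\pi\sum|a_{jl}|.$$

**Proof of (ii).** Assume $Ef=0$ and $Ef^2=1$, and write $f=\sum_{|A|\le k}f_A\prod_{i\in A}z_i$. We first bound the coefficients crudely. Analyticity then reduces this bound to the square of its logarithm.

Fix $A$ with $|A|\le k$. With probability at least $(c\sigma)^{k}$, we have $|v_i^\top g|\le\sigma$ for all $i\in A$. Given such a $g$, the labels are independent, and each pattern on $A$ has probability at least $\Phi(-1)^k$. For any values of the other labels, the alternating sum of $f$ over the patterns on $A$ has absolute value at least $|f_A|-\sum_{B\supsetneq A}|f_B|$. At one of these patterns, $|f|$ is at least $2^{-k}$ times that amount. Since $Ef^2=1$,

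$$|f_A|\le(c\sigma)^{-k/2}+\sum_{B\supsetneq A}|f_B|.$$

There are at most $(q+1)^k(k+1)^k$ strictly increasing chains of sets of size at most $k$, since a chain is determined by its last set and the entry time of each element. Iterating the inequality therefore gives

$$\sum_A|f_A|\le q^{Ck}.\tag{8}$$

For $a,b\in\{0,1\}$, let $F_{ab}(u,w)$ be the conditional mean of $f|_{z_j=a,z_l=b}$ given $\zeta_j=u$ and $\zeta_l=w$. By Theorem 1, it suffices to bound each $|F_{ab}(0,0)|$.

For $|A|\le k$ with $j,l\notin A$, the conditional law of $\zeta_A$ has covariance at least $\frac12I$. Its mean is a linear map of $(u,w)$ of norm at most $1$. Giving the mean an imaginary part $y$ multiplies the modulus of the normal density by at most $e^{\|y\|^2}$. So the conditional probability of $\{\zeta_A>0\}$ extends to an entire function, bounded by $e^8$ for complex $|u|,|w|\le2$. By Eq.(8) and Cauchy's estimates, $F_{ab}$ is within $1$ of a polynomial $Q$ on $[-1,1]^2$, where $Q$ has degree less than $L=\lceil Ck\log q\rceil$ in each variable.

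Take the unit square with a corner at the origin in the quadrant where $(z_j,z_l)=(a,b)$. On this square $F_{ab}=E(f\mid\zeta_j,\zeta_l)$, and the density of $(\zeta_j,\zeta_l)$ is bounded below. So $F_{ab}$, and hence $Q$, has $L^2$ norm at most $C$ on the square.

The orthonormal Legendre polynomials on $[0,1]$ have squared values $2i+1$ at $0$, and $\sum_{i<L}(2i+1)=L^2$. Expanding $Q$ in their products and applying Cauchy–Schwarz gives $|Q(0,0)|\le CL^2$. Thus $|F_{ab}(0,0)|\le C(k\log q)^2$. □

## S10 Proof of Theorem 6

**Raw sample.** The parameter $\theta=(\tau,R)$ has dimension $D=q(q+1)/2$. At $\theta^0=(0,R^0)$, every label pattern has positive probability, and $\theta\mapsto(\mu_j,\mu_{jl})$ has an invertible triangular Jacobian. So the Fisher information is nonsingular. Change coordinates linearly so that the score $\ell(z)$ at $\theta^0$ has identity covariance.

The derivative of $\theta\mapsto E_\theta\ell$ at $\theta^0$ is then the identity. The derivative of $\theta\mapsto P_\theta$ has norm at most $1$ as a map into $L^1$. On a small enough closed ball $\Theta$ around $\theta^0$, therefore,

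$$d_{TV}(P_\theta,P_{\theta'})\le\|E_\theta\ell-E_{\theta'}\ell\|,\qquad E_\theta\|\ell\|^2\le2D.$$

Choose $\widehat\theta\in\Theta$ with $E_{\widehat\theta}\ell$ closest to the sample mean of $\ell$. Its risk is at most $2\sqrt{2D/n}\le3q/\sqrt n$.

**Tables.** Let $\Lambda=C(k\log q)^2$ be the bound in Lemma 3(ii). For bits $\omega=(\omega_{jl})_{j<l\le q_0}$, let $P_\omega$ have $\tau=0$ and $R_{jl}=R^0_{jl}+\omega_{jl}/(\Lambda\sqrt n)$, with the other entries unchanged. For large $n$ these models lie in $\Theta$. By Lemma 3(i), bit vectors at Hamming distance $H$ satisfy

$$d_{TV}(P_\omega,P_{\omega'})\ge\frac{(1-o(1))H}{2\pi\Lambda\sqrt n}.$$

The $k$-way tables are equivalent to $\sum_i\chi(z^{(i)})$, where $\chi(z)=(\prod_{j\in A}z_j)_{1\le|A|\le k}$. The values of $\chi$ include $0$. They generate the whole integer lattice, because the values at patterns of weight $1$ to $k$ form a unitriangular matrix.

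Hence $V=\mathrm{Cov}_{\theta^0}\chi$ is nonsingular. Moreover, on the torus the characteristic function of $\chi$ has modulus at most $e^{-c_q\|t\|^2}$, for some $c_q>0$ and all $\theta$ near $\theta^0$. So the Fourier inversion proof of the lattice local limit theorem [19] applies along each sequence $P_\omega$. Together with Scheffé's lemma, it shows that the total variation distance between the tables under two neighboring $\omega$ converges to that between two normal laws. These laws have covariance $V$, and their means differ by $\Lambda^{-1}\partial E\chi/\partial R_{jl}$.

The Mahalanobis length of this difference is

$$\frac1\Lambda\sup_f\frac{|\partial Ef/\partial R_{jl}|}{\sqrt{\mathrm{Var}f}}\le1,$$

where the supremum is over nonconstant polynomials of degree at most $k$ and the inequality is Lemma 3(ii). The limiting total variation distance is thus at most $(2\pi)^{-1/2}<1/2$. By (F4),

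$$\liminf_{n\to\infty}\sqrt n\,\inf\sup_\Theta\mathrm{TV}\ge\frac1{16\pi\Lambda}\binom{q_0}2\ge\frac{c\,q^2}{k^5\log^7q}.\qquad\square$$
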